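# Learning with Anisotropic Gaussian SVMs under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares SVMs with anisotropic Gaussian kernels are almost minimax optimal on anisotropic Besov classes when the inputs have a bounded joint density. We ask what remains true when only the one-dimensional marginals are controlled, and answer in two parts. First, we find the best learning rate of these SVMs up to logarithmic factors. The lower bound holds for a single distribution with uniform marginals and for every choice of the hyperparameters. Second, we find the minimax rate up to constants, including a logarithmic factor in the critical cases. Whenever uniform learning is possible, the Gaussian SVM misses the minimax rate by a power of the sample size. An SVM whose kernel is a fixed sum of logarithmically many anisotropic Gaussians attains it.

## 1. Introduction

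Gaussian kernels are the most common choice in kernel methods [2], and their anisotropic version has a separate bandwidth for each input variable. This flexibility lets the learning rate depend on an average of the coordinatewise smoothness instead of its minimum. Results of this kind are known for Gaussian processes [5], for SVMs [1] and for deep networks [6]. They complement the isotropic theory for designs with a density [3] and for designs of low intrinsic dimension [4].

Several limitations of kernel methods are also known. All linear estimators can be suboptimal for Besov integrability below two [6, 7] or for compositional targets [6, 8]. These results do not distinguish between kernels. Karvonen and Oates [9] argue specifically against the Gaussian kernel, on the grounds of overconfident uncertainty quantification and ill-conditioning.

We consider least squares regression. Given an i.i.d. sample $D=((x_1,y_1),\dots,(x_n,y_n))$ from a distribution $P$ on $X\times Y$, the goal is to estimate $f^*(x)=\mathbb E(y\mid x)$. The excess risk of $f$ is
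$$\mathcal E_P(f)=\|f-f^*\|_{L_2(P_X)}^2 .$$
The SVM with reproducing kernel Hilbert space (RKHS) $H$ and parameter $\lambda>0$ is
$$\operatorname*{arg\,min}_{f\in H}\ \frac1n\sum_{j=1}^n(y_j-f(x_j))^2+\lambda\|f\|_H^2. \tag{1}$$
For the anisotropic Gaussian kernel and Besov smoothness $(\alpha_1,\dots,\alpha_d)$, Hang and Steinwart [1, Theorem 2] obtain the rate
$$(\log n)^{d+1}n^{-2/(2+\kappa_0)},\qquad \kappa_0=\sum_{i=1}^d1/\alpha_i. \tag{2}$$

The regularity conditions listed in their theorem are one-dimensional. They concern the marginal densities of $P_X$ and the smoothness of $f^*$ along axis-parallel lines. A bound on the joint density appears only as a standing assumption in their preliminaries. It is natural to ask whether this assumption can be dropped, since continuous marginals can be made uniform by transforming each variable separately, whereas the dependence between the variables cannot be removed in this way.

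The main contribution of this paper is to determine what happens without the assumption. We find explicit exponents $\kappa_0\le\kappa<\kappa_G$ with the following properties.

- The best rate of the anisotropic Gaussian SVM is $n^{-2/(2+\kappa_G)}$, up to logarithms. In particular, (2) fails, and tuning does not restore it.
- The minimax rate is $n^{-2/(2+\kappa)}$, with an explicit logarithmic factor in critical cases.
- The minimax rate is attained by (1) with a sum of $O(\log n)$ Gaussian kernels that does not depend on the design.

The loss is therefore caused by the Gaussian kernel itself, and not by linearity or translation invariance. The results cover both the linewise Besov classes of [1] and the classical ones.

Section 2 introduces the notation and the exponents. Section 3 states the main results and compares them with earlier work. Section 4 contains the error analysis, Section 5 the proofs, and Section 6 the conclusions.

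## 2. Preliminaries

Throughout, $d\ge2$, $X=[0,1]^d$ and $Y=[-1,1]$. We fix
$$2\le p<\infty,\qquad 0<\alpha_1\le\dots\le\alpha_d,\qquad R>0,\qquad \Gamma\ge1,$$
and put $r_i=\lfloor\alpha_i\rfloor+1$ and $q=p/(p-2)\in(1,\infty]$. Positive constants $c,C$ may change from line to line. They depend only on these parameters, as does the meaning of "large $n$". All boxes are axis-parallel, $|A|$ is the Lebesgue measure of a set $A$, and $\bar f$ is $f$ clipped to $[-1,1]$.

### 2.1. Anisotropic Gaussian kernels and their RKHSs

As in [1], bandwidth vectors $\gamma$ range over $(0,1]^d$. Write
$$|x|_\gamma^2=\sum_i x_i^2/\gamma_i^2,\qquad v(\gamma)=\prod_i\gamma_i,\qquad k_\gamma(x,x')=e^{-|x-x'|_\gamma^2}.$$
Let $H_\gamma$ be the RKHS of $k_\gamma$ on $\mathbb R^d$, and let $f_{D,\lambda,\gamma}$ be the corresponding solution of (1). By the representer theorem, restricting $H_\gamma$ to $X$ does not change the SVM.

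We use two standard descriptions of $H_\gamma$; see [2, Section 4.4]. First, with the probability density $G_\gamma(x)=(2/\pi)^{d/2}v(\gamma)^{-1}e^{-2|x|_\gamma^2}$,
$$H_\gamma=\{G_\gamma*u:u\in L_2(\mathbb R^d)\},\qquad \|G_\gamma*u\|_{H_\gamma}^2=\pi^{-d/2}v(\gamma)^{-1}\|u\|_2^2. \tag{3}$$
Hence every $g\in H_\gamma$ extends to an entire function. The Young and Cauchy–Schwarz inequalities give
$$\|g\|_2^2\le\pi^{d/2}v(\gamma)\|g\|_{H_\gamma}^2,\qquad |g(x+\mathrm iy)|\le\|g\|_{H_\gamma}e^{2|y|_\gamma^2}. \tag{4}$$
Second, the functions
$$x\mapsto\prod_i(2^{m_i}/m_i!)^{1/2}(x_i/\gamma_i)^{m_i}e^{-x_i^2/\gamma_i^2},\qquad m_1,\dots,m_d\in\mathbb N_0, \tag{5}$$
form an orthonormal basis of $H_\gamma$, as do their translates by any fixed vector.

### 2.2. Anisotropic Besov classes

Let $\Delta^r_{se_i}$ be the $r$-th difference with step $s$ in direction $e_i$. We consider two ways of measuring it:
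$$\omega_i(f,s)=\|\Delta^{r_i}_{se_i}f\|_{L_p(\mathbb R^d)}\qquad\text{(classical case)},$$
$$\omega_i(f,s)=\sup_{x\in\mathbb R^d}\|\Delta^{r_i}_{se_i}f\|_{L_p(x+\mathbb Re_i)}\qquad\text{(linewise case)}.$$
The second is the one used in [1]. Unless stated otherwise, every result holds in both cases.

**Definition 1.** The class $\mathcal F$ consists of the continuous functions $f:\mathbb R^d\to[-1,1]$, supported in $[-1,2]^d$, such that $\omega_i(f,s)\le R|s|^{\alpha_i}$ for all $i$ and $s$.

The class $\mathcal P$ consists of the distributions on $X\times Y$ such that $f^*$ is the restriction of a member of $\mathcal F$, and each one-dimensional marginal of $P_X$ has a density with $L_q$-norm at most $\Gamma$.

The relation between $p$ and $q$ is that of [1, Theorem 2]. The design $P_X$ may be singular.

### 2.3. The exponents

Put $\bar\theta_i=\infty$ in the classical case and $\bar\theta_i=1/(\alpha_i-1/p)_+$ in the linewise case, with $1/0=\infty$. For $t\ge-p$, define
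$$\theta_i(t)=\min\Big\{\frac{1+t/p}{\alpha_i},\bar\theta_i\Big\},\qquad \zeta(t)=t-\sum_{i\ge2}\theta_i(t),\qquad \varphi(t)=\sum_{i\ge1}\theta_i(t)-t .$$
The $\theta_i$ are nondecreasing, concave and piecewise affine, and $\theta_1\ge\dots\ge\theta_d$. The minimum equals $\bar\theta_i$ exactly when $t\ge\bar\theta_i$. The function $\zeta$ is convex and $\zeta(0)<0$.

**Definition 2.** Let $t_*=\sup\{t\ge0:\zeta(t)\le0\}\in(0,\infty]$. If $t_*<\infty$, put
$$\kappa=\max_{0\le t\le t_*}\varphi(t),\qquad \kappa_G=\sum_{i=1}^d\theta_i(t_*).$$
The parameters are called *critical* if the maximum is attained at more than one point.

These quantities have a geometric meaning. Bumps of height $\varepsilon$ and total volume $\varepsilon^t$ can have widths as small as $\varepsilon^{\theta_i(t)}$ within $\mathcal F$. There are then $\varepsilon^{-\varphi(t)}$ of them, and they can carry a design with uniform marginals when $t\le t_*$.

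## 3. Main results

### 3.1. Convergence rates

We begin with the rate that the Gaussian SVM can guarantee.

**Theorem 1.** *Let $t_*<\infty$, $\lambda=1/n$ and $\gamma_i=n^{-\theta_i(t_*)/(2+\kappa_G)}$. For large $n$,*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\bar f_{D,\lambda,\gamma})\le C(\log n)^d\,n^{-2/(2+\kappa_G)} .$$

The exponent cannot be improved, even if the hyperparameters are chosen with knowledge of the distribution.

**Theorem 2.** *Let $t_*<\infty$. There are a constant $A$ and a single $P\in\mathcal P$, whose design has uniform marginals and a Lebesgue density at least $1/2$, such that the following hold for all large $n$.*

*(a) With probability at least $1-2/n$,*
$$\inf_{\lambda\ge n^{-\log n},\ \gamma\in(0,1]^d}\mathcal E_P(\bar f_{D,\lambda,\gamma})\ge(\log n)^{-A}\,n^{-2/(2+\kappa_G)} .$$

*(b) Without any restriction on $\lambda$,*
$$\inf_{\lambda>0,\ \gamma\in(0,1]^d}\mathbb E\,\mathcal E_P(\bar f_{D,\lambda,\gamma})\ge(\log n)^{-A}\,n^{-2/(2+\kappa_G)} .$$

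Part (a) covers every data-dependent selection rule in its range, including cross-validation and marginal likelihood. Part (b) also covers exponentially small regularization and near-interpolation. Both parts hold for the unclipped SVM as well, since clipping cannot increase the excess risk.

We now construct a better kernel. Let $t_*<\infty$ and $\varepsilon=2^{-\ell}$ with a real $\ell\ge1$. Put $j_0=-\lfloor p\ell\rfloor$ and $J=\lfloor\ell t_*\rfloor$. For integers $j\ge j_0$, let
$$\gamma^{(j)}_i=\varepsilon^{\theta_i(j/\ell)},\qquad N_j=\frac{2^{-j}}{v(\gamma^{(j)})}=\varepsilon^{-\varphi(j/\ell)},\qquad \bar N=\Big(\sum_{j=0}^JN_j^{1/p}\Big)^p .$$
With $a_j=(N_j/\bar N)^{1/p}$, define
$$k^\varepsilon=\sum_{j=j_0}^Jw_j\,k_{\gamma^{(j)}},\qquad w_j=\begin{cases}\varepsilon^22^{-2j/p},&j<0,\\ \varepsilon^2a_j,&j\ge0.\end{cases} \tag{6}$$

**Theorem 3.** *(a) Let $t_*<\infty$, and put*
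$$\varepsilon_n=\begin{cases}n^{-1/(2+\kappa)}&\text{for noncritical parameters},\\ \big((\log n)^p/n\big)^{1/(2+\kappa)}&\text{for critical parameters}.\end{cases}$$
*Let $f_D$ be the SVM with kernel $k^{\varepsilon_n}$ and $\lambda=1/n$. For large $n$,*
$$c\,\varepsilon_n^2\le\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f)\le\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\bar f_D)\le C\varepsilon_n^2,$$
*where the infimum is over all estimators.*

*(b) If $t_*=\infty$, the minimax risk is at least $c$ for every $n$.*

*Both lower bounds hold already for a known, absolutely continuous design with uniform marginals, which depends on $n$.*

### 3.2. Rate analysis

Let $t_*<\infty$. The function $\sum_i\theta_i$ is nondecreasing, and strictly increasing near zero. Also $\varphi(0)=\kappa_0$ and $\varphi'(0)=\kappa_0/p-1$. Therefore
$$\kappa_0\le\kappa<\kappa_G,\qquad\text{and}\qquad \kappa=\kappa_0\iff\kappa_0\le p .$$
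Dependence thus changes the minimax exponent only for rough classes, but it always changes the exponent of the Gaussian SVM.

In the classical case, put $S=\sum_{i\ge2}1/\alpha_i$. Then $t_*<\infty$ exactly when $S<p$, and
$$\kappa=\max\Big\{\kappa_0,\frac1{\alpha_1(1-S/p)}\Big\},\qquad \kappa_G=\frac{\kappa_0}{1-S/p}.$$
In the linewise case, $t_*=\sum_{i\ge2}\bar\theta_i$, which is finite exactly when $\alpha_2>1/p$. If all $\alpha_i$ equal $\alpha$, the critical value is $\alpha=d/p$, and the exponents are as follows.

| Case | Uniform learning possible | $\kappa$ | $\kappa_G$ |
|---|---|---|---|
| Classical | $\alpha>\frac{d-1}p$ | $\max\{\frac d\alpha,\frac1{\alpha-(d-1)/p}\}$ | $\frac d{\alpha-(d-1)/p}$ |
| Linewise | $\alpha>\frac1p$ | $\max\{\frac d\alpha,\frac{d-1}{\alpha-1/p}\}$ | $\frac d{\alpha-1/p}$ |

For $d=p=\alpha=2$, the minimax rate is $n^{-2/3}$, while the Gaussian rate is $n^{-3/5}$. In the linewise case with $d=3$, $p=2$ and $\alpha=1$, the rate (2), the minimax rate and the Gaussian rate are $n^{-2/5}$, $n^{-1/3}$ and $n^{-1/4}$, up to logarithms.

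After a dilation of $X$, Theorem 2 shows that the standing upper bound on the joint density cannot be removed from [1, Theorem 2]. The proof of [1, Proposition 3] bounds an integral against $P_X$ by a supremum of line integrals against one marginal. This step is valid for product measures, but not for general designs.

Hamm and Steinwart [4] allow general designs, with smoothness measured in $L_2(P_X)$ or in a Hölder norm. In the isotropic linewise case, their result and the Hölder embedding already give the exponent of Theorem 1. In the isotropic classical case, that route gives the larger exponent $d/(\alpha-d/p)$ and requires $\alpha>d/p$. We know of no earlier result like Theorem 2.

For $\kappa_0<p$, the value $\kappa=\kappa_0$ is what uniform entropy bounds of Birman–Solomyak type [10] give, and we do not claim it as new. For isotropic Sobolev spaces with $p=2$, the exponent $1/(\alpha-(d-1)/2)$ agrees with the eigenvalue bounds of Rozenblum and Tashchiyan [11] for measures with $\mu(B(x,r))\le Cr$. Theorem 3 covers the whole anisotropic range, including the critical cases. Regression with sums of kernels has been studied before, for example in [13].

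Finally, Theorem 2 reverses the comparison with Sobolev kernels in [1, Section 3.2]. Take $p=2$ and isotropic smoothness $\alpha>d/2$. For $d/2<s<\alpha$, the SVM with the Sobolev space $W_2^s$ has rate $n^{-2s/(2s+d)}$ under every design [10, 12]. For $s$ close to $\alpha$, this is polynomially faster than any Gaussian SVM on the distribution of Theorem 2.

## 4. Error analysis

### 4.1. Bounding the sample error term

We call a kernel $k$ on $X$ *$(m,\beta)$-compressible* if $k=k'+k''$ for positive semidefinite kernels such that $k'$ has rank at most $m$ and $k''(x,x)\le\beta$ on $X$. Both parameters add when kernels are added.

**Proposition 1.** *For every $\gamma\in(0,1]^d$ and every integer $m\ge0$, the kernel $k_\gamma$ is $(Cm^d/v(\gamma),\,2^{-m})$-compressible.*

The following oracle inequality introduces no logarithmic factor. It uses the leave-one-out method; compare [15].

**Proposition 2.** *Let $k$ be a continuous $(m,\beta)$-compressible kernel with RKHS $H$ and $k(x,x)\le B$. For every distribution $P$ on $X\times Y$ and every $g\in H$, the SVM $f_D$ with $\lambda=1/n$ satisfies*
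$$\mathbb E\,\mathcal E_P(\bar f_D)\le(1+B)^2\Big(\mathcal E_P(g)+\frac{\|g\|_H^2+m}n+\beta\Big).$$

### 4.2. Bounding the approximation error term

A single Gaussian must use the finest relevant scale everywhere. With the kernel (6), we can keep each scale only where the design has enough mass, in the spirit of the adaptive partitions of [10].

**Proposition 3.** *Let $t_*<\infty$, $P\in\mathcal P$ and $0<\varepsilon\le1/2$.*

*(a) For $\gamma_i=\varepsilon^{\theta_i(t_*)}$, there is $g\in H_\gamma$ with $\mathcal E_P(g)\le C\varepsilon^2$ and $\|g\|_{H_\gamma}^2\le C\varepsilon^{-\kappa_G}$.*

*(b) The RKHS $H$ of $k^\varepsilon$ contains a function $g$ with $\mathcal E_P(g)\le C\varepsilon^2$ and $\|g\|_H^2\le C\bar N$.*

### 4.3. Bounding the error from below

Let $b$ be the smallest prime with $b\ge d$. A $b$-adic box is a product of intervals $[jb^{-m},(j+1)b^{-m})\subset[0,1)$. For every power $N$ of $b$, there are points $z_1,\dots,z_N\in[0,1)^d$ such that every $b$-adic box of volume $1/N$ contains exactly one of them [16]. We call them a *net*. Covering by $2^d$ $b$-adic boxes of comparable sides shows that every box $B$ satisfies
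$$\#\{j:z_j\in B\}\le C(1+N|B|). \tag{7}$$

**Lemma 1.** *Let $z_1,\dots,z_N$ be a net, $h\in(0,1]^d$ and $B\ge1$. Let $\psi_1,\dots,\psi_N$ be smooth functions with disjoint supports, such that $\psi_j$ is supported in $z_j+\prod_i[-2bh_i,2bh_i]$, $|\psi_j|\le1$ and $|\partial_i^{r_i}\psi_j|\le Bh_i^{-r_i}$.*

*Put $F=\sum_j\psi_j$ and $\rho=N\prod_ih_i$. Let $\rho_i=\rho$ in the classical case and $\rho_i=\rho+h_i$ in the linewise case. Then*
$$\omega_i(F,s)\le CB\rho_i^{1/p}\min\{1,|s|/h_i\}^{r_i}. \tag{8}$$
*In particular, if $h_i=\varepsilon^{\theta_i(t)}$ for all $i$ and $\rho\le\varepsilon^t$, with $t\ge0$ and $0<\varepsilon<1$, then*
$$\omega_i(\varepsilon F,s)\le CB|s|^{\alpha_i}. \tag{9}$$

**The distribution of Theorem 2.** Let $t_*<\infty$. Choose disjoint intervals $I_\ell\subset[1/4,1/2]$ of length $1/(8\ell^2)$ for $\ell=1,2,\dots$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$.

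For each $\ell$, put $h_i=2^{-\ell\theta_i(t_*)}$, and let $s_{\ell,i}$ be the power of $1/b$ in $[h_i,bh_i)$. Take a net of $N=1/s_{\ell,1}$ points, and for each point take the $b$-adic box with sides $s_{\ell,i}$ that contains it. These $N$ boxes have disjoint projections on the first axis. Each $b$-adic slab of width $s_{\ell,i}$ in direction $i$ contains exactly $Ns_{\ell,i}$ of them. The uniform distribution on their union therefore has uniform marginals.

On each box, in affine coordinates $u\in[0,1)^d$, place the function
$$\psi(u)\prod_i\cos(\pi\ell^2u_i). \tag{10}$$
Transport the distribution and the sum of these functions by the homothety from $X$ onto $I_\ell^d$. Call the results $\nu_\ell$ and $F_\ell$.

Since $\zeta(t_*)=0$, we have $N\prod_ih_i\le2^{-\ell t_*}$. Hence (9) applies with $B=C\ell^{2r_d}$. The homothety costs a further factor of at most $(8\ell^2)^{r_d}$, so
$$\omega_i(2^{-\ell}F_\ell,s)\le C\ell^{4r_d}|s|^{\alpha_i}.$$
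Put $A_\ell=2^{-\ell}\ell^{-4r_d-2}$ and $F=\sum_\ell A_\ell F_\ell$. Then $F$ is continuous, $|F|\le1/2$ and $\omega_i(F,s)\le C|s|^{\alpha_i}$.

Let $\mathbf 1=(1,\dots,1)$, and let $\chi$ be a smooth cutoff that is supported in $[-1,2]^d$ and equals one on $X$. For a small constant $\eta>0$, the function
$$f^*(x)=\eta\big(\chi(x)+F(x)-F(\mathbf 1-x)\big)$$
belongs to $\mathcal F$ and satisfies $\eta/2\le f^*\le1/2$ on $X$.

Let $\nu_\ell'$ be the image of $\nu_\ell$ under $x\mapsto\mathbf 1-x$, and put $I_0=[0,1]\setminus\bigcup_{\ell\ge1}(I_\ell\cup(1-I_\ell))$. Define
$$P_X=\tfrac12\operatorname{Unif}(X)+\tfrac12|I_0|\operatorname{Unif}(I_0^d)+\tfrac12\sum_{\ell\ge1}|I_\ell|(\nu_\ell+\nu'_\ell).$$
Finally, let $y=f^*(x)+\xi$, with independent noise $\xi$ uniform on $[-1/2,1/2]$.

Then $P\in\mathcal P$, and $P_X$ has uniform marginals. Its density is at least $1/2$ on $X$ and at most $C$ outside $[1/4,3/4]^d$. Moreover, $P$ is invariant under
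$$(x,y)\mapsto(\mathbf 1-x,\,2\eta-y). \tag{11}$$

Write $L=\log n$. Let $E_n$ be the event that every box $B\subset X$ satisfies
$$\tfrac12nP_X(B)-CL\le\#\{j:x_j\in B\}\le2nP_X(B)+CL. \tag{12}$$
For a suitable $C$, this event has probability at least $1-1/n$. To see this, apply Bernstein's inequality and a union bound to the boxes with vertices in $n^{-1}\mathbb Z^d$. Since the marginals are uniform, any box lies between two such boxes whose masses differ by at most $2d/n$.

The next estimate replaces the RKHS norm, which may be exponentially large, by the values at the inputs. It is a norming set argument, as in [17], localized by a Gaussian window. Put
$$X_0=[1/8,7/8]^d,\qquad m_i(\Lambda)=\max\{\sqrt\Lambda/\gamma_i,\ \Lambda\}.$$

**Proposition 4.** *There is $c_*>0$ with the following property. Let $\gamma\in(0,1]^d$ and $\Lambda\ge1$. Let $Z\subset X$ be a finite set that meets every box in $X$ with sides $c_*/m_i(\Lambda)$. Then, for $g\in H_\gamma$, $x\in X_0$ and real $|y|\le1/m_i(\Lambda)$,*
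$$|g(x+\mathrm iye_i)|\le C\Big(\max_Z|g|+e^{-\Lambda}\|g\|_{H_\gamma}\Big).$$

The last proposition covers all choices of the hyperparameters.

**Proposition 5.** *Let $P$ be as above and let $n$ be large. Put $\delta=n^{-1/(2+\kappa_G)}$, $C_1=16\pi^{d/2}/\eta^2$, $v=v(\gamma)$ and $\mathcal E=\mathcal E_P(\bar f_{D,\lambda,\gamma})$. There is a constant $A$ such that the following hold.*

*(i) If $\lambda\ge C_1v$, then $\mathcal E\ge c$ for every sample.*

*(ii) If $nv<\delta^2$, then $\mathbb E\,\mathcal E\ge c$. If also $\lambda\ge e^{-L^2}$, then $\mathcal E\ge c$ for every sample.*

*(iii) If $\delta^2\le nv\le\delta^{-2}$ and $\lambda<C_1v$, then, given any inputs in $E_n$, we have $\mathcal E\ge\delta^2L^{-A}$ with probability at least $1-e^{-L^3}$.*

*(iv) If $nv>\delta^{-2}$, then $\mathbb E\,\mathcal E\ge\delta^2L^{-A}$. If also $\lambda\ge e^{-L^2}$, then $\mathcal E\ge\delta^2L^{-A}$ on $E_n$.*

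## 5. Proofs

**Proof of Proposition 1.** Partition $X$ into at most $C/v(\gamma)$ boxes such that $s=2|x-z|_\gamma^2\le1/2$ whenever $x$ lies in the box with center $z$. Let $W$ be spanned by the functions (5) of total degree less than $m$, translated to all the centers. Then $\dim W\le Cm^d/v(\gamma)$. Expanding in the basis centered at $z$ gives
$$\operatorname{dist}(k_\gamma(x,\cdot),W)^2\le e^{-s}\sum_{j\ge m}s^j/j!\le2^{-m}.$$
Take $k'$ and $k''$ to be the reproducing kernels of $W$ and $W^\perp$. ∎

**Proof of Proposition 2.** Draw $n+1$ observations, with Gram matrix $K$. Put $S=K(K+I)^{-1}$, $\mathbf f=(f^*(x_j))_j$ and $\xi=y-\mathbf f$. By Jensen's inequality,
$$1-S_{jj}=[(K+I)^{-1}]_{jj}\ge(1+B)^{-1}.$$
Let $f^{(j)}$ be the SVM trained without observation $j$. Replacing $y_j$ by $f^{(j)}(x_j)$ makes $f^{(j)}$ the minimizer of the full sum of squares plus $\|f\|_H^2$. It follows that
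$$(1-S_{jj})\big(f^{(j)}(x_j)-f^*(x_j)\big)=(S\mathbf f-\mathbf f)_j+\sum_{j'\ne j}S_{jj'}\xi_{j'} .$$
Given the inputs, the $\xi_j$ are independent and centered, with variance at most one. Exchangeability now gives
$$(n+1)\,\mathbb E\,\mathcal E_P(f_D)\le(1+B)^2\,\mathbb E\big(|S\mathbf f-\mathbf f|^2+\operatorname{tr}S^2\big).$$
The vector $S\mathbf f$ is the penalized fit to $\mathbf f$, so
$$|S\mathbf f-\mathbf f|^2\le\sum_j(g-f^*)(x_j)^2+\|g\|_H^2 .$$
By Weyl's inequality, the eigenvalues of $K$ after the $m$ largest sum to at most $(n+1)\beta$. Hence $\operatorname{tr}S^2\le m+(n+1)\beta$. Taking expectations and clipping completes the proof. ∎

**Proof of Proposition 3.** Let $f\in\mathcal F$ extend $f^*$.

*Step 1: decomposition into scales.* We use the classical smoothing operators of [14]. Let $\phi$ be an even real Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Put
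$$V_{i,h}f=f-(-1)^{r_i}\int\phi(s)\,\Delta_{she_i}^{r_i}f\,ds .$$
This is convolution in $x_i$ with a kernel of bounded $L_1$-norm and spectrum in $[-1/h,1/h]$. The operators commute and are uniformly bounded on $L_2$, $L_p$ and $L_\infty$. Since $f$ is supported in $[-1,2]^d$, in both cases
$$\|f-V_{i,h}f\|_2+\|f-V_{i,h}f\|_p\le Ch^{\alpha_i}. \tag{13}$$

For $j\ge j_0$, let $f_j=\prod_iV_{i,\gamma_i^{(j)}}f$ and $d_j=f_j-f_{j-1}$, with $f_{j_0-1}=0$. For $j>j_0$, pass from $f_{j-1}$ to $f_j$ one coordinate at a time. Coordinates with unchanged bandwidth contribute nothing. For the others, $(\gamma_i^{(j-1)})^{\alpha_i}=\varepsilon2^{-(j-1)/p}$. Thus (13) gives
$$\|d_j\|_2+\|d_j\|_p\le C\varepsilon2^{-j/p}. \tag{14}$$
This also holds for $j=j_0$, because $\varepsilon2^{-j_0/p}\ge2^{-1/p}$.

Suppose a function $g$ has spectrum in $\prod_i[-1/\gamma_i,1/\gamma_i]$. Dividing its Fourier transform by $\widehat G_\gamma$ amounts to convolution with an $L_1$-normalized dilate of a fixed Schwartz function. Therefore
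$$g=G_\gamma*u,\qquad\|u\|_2\le C\|g\|_2,\qquad\|u\|_p\le C\|g\|_p. \tag{15}$$
We also use Nikol'skii's inequality $\|g\|_\infty\le Cv(\gamma)^{-1/p}\|g\|_p$, which holds for such functions in every dimension [14].

*Step 2: the scales beyond $J$.* Apply Hölder's inequality with the density of the first marginal, and then Nikol'skii's inequality in $x_2,\dots,x_d$. This yields
$$\|d_j\|_{L_2(P_X)}\le\Gamma^{1/2}\Big\|\sup_{x_2,\dots,x_d}|d_j|\Big\|_{L_p(dx_1)}\le C\varepsilon2^{-j/p}\prod_{i\ge2}(\gamma_i^{(j)})^{-1/p}=C\varepsilon2^{-\ell\zeta(j/\ell)/p}.$$
Since $\zeta$ is convex and $\zeta(0)<0=\zeta(t_*)$, we have $\zeta(t)\ge c(t-t_*)$ for $t\ge t_*$. Hence
$$\sum_{j>J}\|d_j\|_{L_2(P_X)}\le C\varepsilon .$$

By uniform continuity, $f_j$ converges uniformly to
$$f_\infty=\prod_{i:\,\bar\theta_i<\infty}V_{i,\varepsilon^{\bar\theta_i}}f .$$
If $\bar\theta_i<\infty$, we are in the linewise case with $\alpha_i>1/p$. Nikol'skii's inequality on each line then gives
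$$\|f-V_{i,h}f\|_\infty\le\sum_{m\ge0}\|(V_{i,2^{-m-1}h}-V_{i,2^{-m}h})f\|_\infty\le Ch^{\alpha_i-1/p}.$$
Thus $\|f-f_\infty\|_\infty\le C\varepsilon$, and altogether
$$\|f-f_J\|_{L_2(P_X)}\le C\varepsilon. \tag{16}$$
The bandwidths in (a) satisfy $\gamma_i\le\gamma_i^{(J)}$, and $\|f_J\|_2\le C$. So (3), (15) and (16) prove (a) with $g=f_J$.

*Step 3: the scales up to $J$.* Write $G_j=G_{\gamma^{(j)}}$ and $v_j=v(\gamma^{(j)})$, and let $\|\cdot\|_{(j)}$ be the norm of $H_{\gamma^{(j)}}$. By (15), $d_j=G_j*u_j$, where $u_j$ also satisfies (14).

For $j<0$, take $g_j=d_j$. By (3),
$$\|g_j\|_{(j)}^2/w_j\le C/v_j=CN_02^{j\kappa_0/p}.$$
These terms sum to at most $CN_0\le C\bar N$.

For $0\le j\le J$, consider the probability density $\mu_j=G_j*P_X$. Put
$$\tau_j=\frac1{\bar Nv_j}=2^ja_j^p,\qquad g_j=G_j*\big(u_j1_{\{\mu_j>\tau_j\}}\big).$$
Since $\|\min\{\mu_j,\tau_j\}\|_q\le\tau_j^{2/p}$, Hölder's inequality gives
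$$\int u_j^2\min\{\mu_j,\tau_j\}\le\|u_j\|_p^2\,\tau_j^{2/p}\le C\varepsilon^2a_j^2 .$$
Jensen's inequality and (3) therefore yield, respectively,
$$\|d_j-g_j\|_{L_2(P_X)}^2\le\int_{\{\mu_j\le\tau_j\}}u_j^2\mu_j\le C\varepsilon^2a_j^2,\qquad \frac{\|g_j\|_{(j)}^2}{w_j}\le\frac{C\varepsilon^2a_j^2}{w_jv_j\tau_j}=C\bar Na_j .$$
Let $g=\sum_{j=j_0}^Jg_j$. By the description of the RKHS of a sum of kernels [20], $\|g\|_H^2\le\sum_j\|g_j\|_{(j)}^2/w_j$. Since $\sum_{j=0}^Ja_j=1$, part (b) follows from these estimates and (16). ∎

**Proof of Lemma 1.** Pointwise, $|\Delta_{se_i}^{r_i}F|\le CB\min\{1,|s|/h_i\}^{r_i}$. This difference vanishes outside $r_i+1$ translates of the support of $F$ in direction $e_i$.

The support has volume at most $C\rho$. By (7), a line in direction $e_i$ meets at most $C(1+\rho/h_i)$ of the boxes, so it meets the support in length at most $C(h_i+\rho)$. This proves (8).

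Under the additional assumptions, the definition of $\theta_i$ gives $\varepsilon^{1+t/p}\le h_i^{\alpha_i}$. In the linewise case it also gives $\varepsilon h_i^{1/p}\le h_i^{\alpha_i}$. Thus $\varepsilon\rho_i^{1/p}\le Ch_i^{\alpha_i}$, and (9) follows because $r_i>\alpha_i$. ∎

**Proof of Proposition 4.** Write $m_i=m_i(\Lambda)$ and normalize $\|g\|_{H_\gamma}=e^\Lambda$. Put
$$F(z)=g(z)\exp\Big(-256\Lambda\sum_i(z_i-x_i)^2\Big),\qquad B=\max\Big\{1,\sup_{\mathbb R^d}|F|\Big\}.$$
For real $z$ and $|y|\le\Lambda/m_i$, estimate (4) gives $|F(z+\mathrm iye_i)|\le e^{259\Lambda}$. In the same range, the three-lines theorem then yields
$$|F(z+\mathrm iye_i)|\le Be^{259m_i|y|}. \tag{17}$$
By Cauchy's estimate, $|\partial_iF|\le CBm_i$ on $\mathbb R^d$.

Suppose $B>1$. On $\mathbb R^d$ we have $|F(z)|\le e^{\Lambda-256\Lambda|z-x|^2}$, so $|F|$ attains the value $B$ within distance $1/16$ of $x$. For small $c_*$, the box with sides $c_*/m_i$ centered at this maximum lies in $X$, and $|g|\ge|F|\ge B/2$ on it. This box meets $Z$.

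In every case, therefore, $B\le1+2\max_Z|g|$. Since $|g(x+\mathrm iye_i)|\le|F(x+\mathrm iye_i)|$, the claim follows from (17). ∎

**Proof of Proposition 5.** Put $M=n\delta^2=\delta^{-\kappa_G}$. Both $M$ and $1/\delta$ are positive powers of $n$. Let $K$ be the Gram matrix and $\mathbf k_x=(k_\gamma(x,x_j))_j$. The SVM $f=f_{D,\lambda,\gamma}$ satisfies
$$f(x)=a(x)^\top y,\qquad a(x)=(K+n\lambda I)^{-1}\mathbf k_x,\qquad \lambda\|f\|_{H_\gamma}^2\le1,\qquad |f(x_j)|\le\sqrt n. \tag{18}$$
Since $|f^*|\le1/2$, we have $|\bar f-f^*|\ge\min\{|f-f^*|,1/2\}$. We use this and the lower bound on the density without further mention.

We also need a small-ball bound. Sections of codimension $m$ of the unit cube have volume at most $2^{m/2}$; this is Ball's theorem [18], extended to noncentral sections by the Brunn–Minkowski inequality. Hence, for an $m\times n$ matrix $W$ and the noise vector $\xi$,
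$$|W^\top w|\ge s|w|\ \text{ for all }w\quad\Longrightarrow\quad W\xi\text{ has density at most }(\sqrt2/s)^m. \tag{19}$$
Taking $m=1$ shows that $|f(x)-f^*(x)|\ge|a(x)|/6$ with conditional probability at least $1/2$. Thus
$$\mathbb E(\mathcal E\mid x_1,\dots,x_n)\ge c\int_X\min\{1,|a(x)|^2\}\,dx. \tag{20}$$

*(i) Large regularization.* By (4) and (18), $\|f\|_2^2\le\pi^{d/2}v/\lambda\le\eta^2/16$. Since $f^*\ge\eta/2$ on $X$, we get $\mathcal E\ge\eta^2/32$.

*(ii) Very small bandwidths.* Let $X_1$ be the set of $x\in X$ with $|x-x_j|_\gamma\ge L^2$ for all $j$. Then $|X_1|\ge1-CnvL^{2d}\ge1/2$, and $|\mathbf k_x|\le\sqrt n\,e^{-L^4}$ on $X_1$. If $\lambda\ge e^{-L^2}$, it follows that $|f|\le e^{L^2-L^4}\le\eta/4$ on $X_1$. Hence $\mathcal E\ge c$.

For general $\lambda$, let $\Omega=\bigcup_j\{z\in\mathbb R^d:|z-x_j|_\gamma\le L\}$ and $g=G_\gamma*1_\Omega$. Then $\|g\|_{H_\gamma}^2\le CnL^d$ and $|1-g(x_j)|\le1/n$ for all $j$.

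Let $x\in X_1$, write $a=a(x)$, and suppose $|a|\le1$. Then $a^\top Ka\le a^\top\mathbf k_x\le\sqrt n\,e^{-L^4}$, so
$$\Big|\sum_ja_j\Big|\le\|g\|_{H_\gamma}(a^\top Ka)^{1/2}+n^{-1/2}\le\tfrac12 .$$
Let $D'$ be the image of $D$ under (11), and let $\mathcal E'$ be the excess risk of its clipped SVM. The error of $f$ at $x$ and the error of $f_{D',\lambda,\gamma}$ at $\mathbf 1-x$ sum to
$$2\eta\Big(\sum_ja_j-1\Big)\le-\eta .$$
Consequently $\mathcal E+\mathcal E'\ge c\,|\{x\in X_1:|a(x)|\le1\}|$. Estimate (20) covers the rest of $X_1$, so $\mathbb E(\mathcal E+\mathcal E')\ge c$. Since $D$ and $D'$ have the same law, $\mathbb E\,\mathcal E\ge c$.

*(iii) Intermediate bandwidths.* Fix inputs in $E_n$ and put $T=nv+L$. Partition $X'=[0,1/8)^d$ into translates of a box $Q$ with sides in $[\gamma_i/16,\gamma_i/8]$.

By (12), $X'$ contains at least $cn$ inputs, and each of its at most $2^d/v$ cells contains at most $CT$. Hence at least $cn/T$ cells contain at least $c(1+nv)$ inputs each. Among them we greedily choose
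$$m\ge\frac{cn}{TL^d}\ge\frac{cM}{L^d}$$
cells at mutual $|\cdot|_\gamma$-distance at least $L$.

Let $O$ be the $n\times m$ matrix whose orthonormal columns are the normalized indicators of the inputs in these cells. Put $U=(K+n\lambda I)O$. We claim that $\|U\|\le CT$.

Consider the submatrix of $K$ formed by the columns with $x_j\in X'$. Summing the Gaussian over cells bounds its row sums by $CT$. For its column sums, choose $i$ with $\gamma_i\le v^{1/d}\le M^{-1/d}$. Inputs whose $i$-th coordinate is at least $1/4$ contribute at most $ne^{-1/(64\gamma_i^2)}\le1$. The other inputs lie in a slab where the density is bounded, so by (12) they contribute at most $CT$. The Schur test and $n\lambda\le C_1T$ prove the claim.

For $z\in Q$, let $z^{(1)},\dots,z^{(m)}$ be the corresponding points of the chosen cells, and let $W_z$ have rows $a(z^{(j)})^\top$. The $j$-th row of $W_zU$ is $\mathbf k_{z^{(j)}}^\top O$. The diagonal entries of $W_zU$ are therefore at least $c\sqrt{1+nv}$, and its other entries are at most $\sqrt n\,e^{-L^2}$. Since $m\le n$, it follows that
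$$|W_z^\top w|\ge\frac{|U^\top W_z^\top w|}{\|U\|}\ge s|w|,\qquad s=\frac{c\sqrt{1+nv}}T\le1 .$$
The same bound holds for every submatrix of rows of $W_z$.

Call $z$ exceptional if $|f-f^*|\le s/100$ at $m/2$ or more of the points $z^{(j)}$. By (19), each $z$ is exceptional with probability at most
$$2^m(2\sqrt2/100)^{m/2}\le e^{-m}.$$
By Markov's inequality, with probability at least $1-2e^{-m}\ge1-e^{-L^3}$, at most half of $Q$ is exceptional. In that case the error exceeds $s/100$ on a set of volume at least $m|Q|/4$. Using $T\le L(1+nv)$, we obtain
$$\mathcal E\ge c\,mvs^2\ge\frac{c\,nv}{(1+nv)^2L^{d+3}}\ge c\,\delta^2L^{-d-3}.$$

*(iv) Large bandwidths.* Fix inputs in $E_n$. Here $\prod_im_i(1)=1/v<M$, so there is $\Lambda_0\in(1,M]$ with
$$\prod_im_i(\Lambda_0)=M=\prod_i\delta^{-\theta_i(t_*)}. \tag{21}$$
Put $\Lambda=L^2\Lambda_0$. Then $m_i(\Lambda)\le L^2m_i(\Lambda_0)$. A box with sides $c_*/m_i(\Lambda)$ has volume at least $c\,\delta^{-2}L^{-2d}/n$. By (12), Proposition 4 therefore applies with $Z=\{x_1,\dots,x_n\}$. We distinguish two cases.

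*Case 1: $n\lambda\ge e^{-2\Lambda}$.* This includes all $\lambda\ge e^{-L^2}$. We show that the SVM cannot follow the oscillations (10).

By (21), there is $i$ with $m_i(\Lambda)\le L^2\delta^{-\theta_i(t_*)}$. Put $r=\lceil L\rceil$. By (18), $e^{-\Lambda}\|f\|_{H_\gamma}\le\sqrt n$. Proposition 4 and Cauchy's estimate on discs of radius $1/(8m_i(\Lambda))$ thus give
$$|\partial_i^rf|\le C\sqrt n\,r!\,(8m_i(\Lambda))^r\quad\text{on }[1/4,3/4]^d .$$
Take $\ell=\lceil\log_2(1/\delta)\rceil$, which is comparable to $L$, and $s=s_{\ell,i}/(8\ell^4)$. Then $s\,m_i(\Lambda)\le CL^{-2}$. Whenever the segment from $x$ to $x+rse_i$ lies in $[1/4,3/4]^d$,
$$|\Delta^r_{se_i}f(x)|\le C\sqrt n\,(C/L)^r\le1/n. \tag{22}$$

Consider a box of $\nu_\ell$, with the affine coordinates $u$ of (10). The step $se_i$ increases $u_i$ by $\ell^{-2}$, and so reverses the sign of the cosine. The points with $u\in[1/4,1/2]^d$ at which all the cosines have modulus at least $1/2$ fill a fraction at least $c$ of the box. Since $r\ell^{-2}\le1/4$, at these points
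$$|\Delta^r_{se_i}f^*(x)|\ge2^{r-d}\eta A_\ell .$$
We have $A_\ell\ge c\,\delta L^{-4r_d-2}$, which is much larger than $1/n$. By (22), the error $|f-f^*|$ is therefore at least $2^{-d-1}\eta A_\ell$ at one of the points $x,x+se_i,\dots,x+rse_i$.

An error of this size thus occurs on a fraction at least $c/(r+1)$ of each box. Consequently
$$\mathcal E\ge c\,|I_\ell|A_\ell^2/(r+1)\ge c\,\delta^2L^{-8r_d-7}.$$

*Case 2: $n\lambda<e^{-2\Lambda}$.* We show that the variance is large. For $x\in X_0$, write $a=a(x)$ and put
$$g_x=k_\gamma(x,\cdot)-\sum_ja_jk_\gamma(x_j,\cdot).$$
Then $g_x(x_j)=n\lambda a_j$, and hence
$$s_x^2:=g_x(x)=\|g_x\|_{H_\gamma}^2+n\lambda|a|^2 .$$
Proposition 4 gives $s_x^2\le C(\sqrt{n\lambda}+e^{-\Lambda})s_x$, so $s_x\le Ce^{-\Lambda}$. Therefore
$$\Big|u(x)-\sum_ja_j(x)u(x_j)\Big|\le Ce^{-\Lambda}\|u\|_{H_\gamma}\qquad(u\in H_\gamma). \tag{23}$$

We apply this to a narrow peak. Fix $i$, and write $m=m_i(\Lambda_0)$. Let $\pi_i$ be the Taylor polynomial of $\sin(mt)/(mt)$ of degree $\lfloor6m\rfloor$, and put $u_i(t)=\pi_i(t)e^{-t^2/\gamma_i^2}$. On $[-1,1]$, the Taylor remainder is at most $\sum_{j>6m}m^j/j!\le2^{1-6m}$. Hence
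$$u_i(0)=1,\qquad\int_{-1}^1u_i^2\le C/m .$$
By (5), the squared RKHS norm of $u_i$ is at most $\sum_{j\le6m}(m\gamma_i)^{2j}/j!$. This is at most $e^{\Lambda_0}$ if $m=\sqrt{\Lambda_0}/\gamma_i$, and at most $e\,\Lambda_0^{12\Lambda_0}$ if $m=\Lambda_0$. Since $\Lambda_0\le n$, the product $u(z)=\prod_iu_i(z_i)$ satisfies $\|u\|_{H_\gamma}\le e^{CL\Lambda_0}$.

For the translate $u(\cdot-x)$, the right side of (23) is thus at most $1/2$. The Cauchy–Schwarz inequality gives
$$|a(x)|^2\sum_ju(x_j-x)^2\ge1/4 .$$
By (21), the integral of the sum over $x\in X_0$ is at most $Cn/M=C\delta^{-2}$. Hence $|a(x)|^2\ge c\,\delta^2$ on half of $X_0$. By (20), the conditional expectation of $\mathcal E$ is at least $c\,\delta^2$.

Since $E_n$ has probability at least $1/2$, the two cases prove (iv). ∎

**Proof of Theorem 1.** Apply Proposition 3(a) with $\varepsilon=n^{-1/(2+\kappa_G)}$, and Proposition 1 with $m=\lceil\log_2n\rceil$. Since $1/(nv(\gamma))=\varepsilon^2$, Proposition 2 gives the claim. ∎

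**Proof of Theorem 2.** The four parts of Proposition 5 cover all $(\lambda,\gamma)$. This proves (b), after increasing $A$.

For (a), note that $n^{-\log n}=e^{-L^2}$. On $E_n$, the bounds in (i), (ii) and (iv) hold simultaneously for all their pairs with $\lambda\ge e^{-L^2}$.

The remaining pairs fall under (iii). Since $\gamma_i\ge v\ge n^{-2}$, they lie in $[e^{-L^2},C_1]\times[n^{-2},1]^d$. On this set, $\|(K+n\lambda I)^{-1}\|\le e^{L^2}$ and $|\partial k_\gamma/\partial\gamma_i|\le n^2$. By (18), the map $(\lambda,\gamma)\mapsto f_{D,\lambda,\gamma}(x)$ is therefore $e^{3L^2}$-Lipschitz there for large $n$, uniformly in $x$ and $D$.

Choose an $e^{-4L^2}$-dense subset of the remaining pairs with at most $e^{CL^2}$ elements. Given inputs in $E_n$, the bound in (iii) holds on this whole subset with probability at least $1-e^{CL^2-L^3}\ge1-1/n$. Passing to any other remaining pair changes $\mathcal E^{1/2}$ by at most $e^{-L^2}$. Increasing $A$ completes the proof. ∎

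**Proof of Theorem 3.** *Upper bound.* Let $\varepsilon=\varepsilon_n$. The weights in (6) have a bounded sum. Apply Proposition 1 with $m=2|j|$ for $j<0$, and with $m=0$ for $j\ge0$. Then $k^\varepsilon$ is $(m,\beta)$-compressible with
$$m\le CN_0\sum_{j<0}|j|^d2^{j\kappa_0/p}\le C\bar N,\qquad \beta\le\varepsilon^2\sum_{j<0}2^{2|j|/p-2|j|}+\varepsilon^2\le2\varepsilon^2 .$$
Propositions 2 and 3(b) bound the expected excess risk by $C(\varepsilon^2+\bar N/n)$.

We always have $\bar N\le C\ell^p\varepsilon^{-\kappa}$. In the noncritical case, let $t_0$ be the unique maximizer. Since $\varphi$ is piecewise affine, $\varphi(t)\le\kappa-c|t-t_0|$ on $[0,t_*]$. Thus $N_j\le\varepsilon^{-\kappa}2^{-c|j-\ell t_0|}$, and $\bar N\le C\varepsilon^{-\kappa}$. In both cases, $\bar N/n\le C\varepsilon^2$.

*Lower bounds.* We choose $\varepsilon=2^{-\ell}$ and a finite set $T\subset[0,t_*]$ on which $\varphi$ takes a constant value $\varphi_T$. Put $m=\#T$, and let $N$ be the largest power of $b$ not exceeding $m^p\varepsilon^{-\varphi_T}$. The choices are as follows.

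- In the noncritical case, $\varepsilon=\varepsilon_n$ and $T$ consists of the maximizer.
- In the critical case, $\varepsilon=\varepsilon_n$ and $T=[t_0,t_1]\cap\ell^{-1}\mathbb Z$. Here $[t_0,t_1]$ is a fixed nondegenerate interval in the interior of the set of maximizers. Thus $t_0>0$, and $m$ is comparable to $\log n$.
- If $t_*=\infty$, then $\varepsilon$ is a small constant and $T=\{t\}$, with $t$ so large that $N\ge n$. This is possible because $\zeta(t)\le0$ implies $\varphi(t)\ge\theta_1(t)\ge t/(d-1)$.

Put $h_i(t)=\varepsilon^{\theta_i(t)}$. Since $\varphi\ge\theta_1$ on $[0,t_*]$, in all three cases and for all $t\in T$,
$$n\varepsilon^2\le CN,\qquad N\prod_ih_i(t)\le m^p\varepsilon^t\le C,\qquad 1/N\le bh_i(t). \tag{24}$$

Take a net $z_1,\dots,z_N$, and let $Q_j$ be the $b$-adic cube of side $1/N$ containing $z_j$. Let $P_X$ be uniform on $\bigcup_jQ_j$. Its marginals are uniform.

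The boxes
$$B_j=z_j+\prod_i[-2bh_i(\min T),\,2bh_i(\min T)]$$
contain the $Q_j$, and they lie in $[-1,2]^d$ for small $\varepsilon$. By (7) and (24), each meets at most $C$ others. Hence $P_X(B_j)\le C/N$, and there is a set $I$ of at least $cN$ indices whose boxes are disjoint.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $[-2b,2b]^d$ and equals one on $[-b,b]^d$. For $\sigma\in\{-1,1\}^I$, put
$$f_\sigma=\frac{\eta\varepsilon}m\sum_{t\in T}F_t,\qquad F_t(x)=\sum_{j\in I}\sigma_j\,\psi\Big(\frac{x-z_j}{h(t)}\Big),$$
where the division is coordinatewise. We claim that $f_\sigma\in\mathcal F$ for a small constant $\eta>0$. If $m=1$, this follows from (9).

In the critical case, each $\theta_i$ is affine on the set of maximizers, because the $\theta_i$ are concave and their sum is affine there. We treat the two possibilities separately.

Suppose first that $\theta_i$ is constant there. Then we are in the linewise case and $t_0>\bar\theta_i$. Hence $m^p\varepsilon^t\le Ch_i(t)$ for $t\in T$, and $\varepsilon h_i(t)^{1/p}=h_i(t)^{\alpha_i}$. By (8), $\omega_i(\varepsilon F_t,s)\le C|s|^{\alpha_i}$. Averaging over $t$ preserves this bound.

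Otherwise $\theta_i(t)=(1+t/p)/\alpha_i$ and $t\le\bar\theta_i$ on $T$. In the linewise case this implies $\theta_i(t)\ge t$, that is, $h_i(t)\le\varepsilon^t$. So $\rho_i\le2m^p\varepsilon^t$ in both cases, and (8) gives
$$\omega_i(f_\sigma,s)\le C\eta\sum_{t\in T}h_i(t)^{\alpha_i}\min\{1,|s|/h_i(t)\}^{r_i}\le C\eta|s|^{\alpha_i}.$$
The last step uses $r_i>\alpha_i$ and the fact that the $h_i(t)$ form a geometric sequence with ratio $2^{-1/(p\alpha_i)}$. This proves the claim.

Let $y\in\{-1,1\}$ have conditional mean $f_\sigma(x)$. Flipping $\sigma_j$ changes $f_\sigma$ only on $B_j$, and by at most $2\eta\varepsilon$. By (24), the Kullback–Leibler divergence between the two sample laws is at most
$$Cn\eta^2\varepsilon^2/N\le1/2$$
for small $\eta$. By Assouad's lemma [19, Theorem 2.12], every estimator of $\sigma$ then makes at least $c\,\#I$ errors in expectation, for some $\sigma$.

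Given $\hat f$, estimate $\sigma_j$ by the sign of the mean of $\hat f$ over $Q_j$. Since $f_\sigma=\eta\varepsilon\sigma_j$ on $Q_j$, each error contributes at least $\eta^2\varepsilon^2/N$ to the excess risk. The minimax risk is therefore at least $c\,\varepsilon^2$. This proves both lower bounds. ∎

## 6. Discussion and conclusions

We have determined the learning rate of anisotropic Gaussian SVMs, and the minimax rate, when only the marginals of the design are controlled. Uniform marginals still allow the design to concentrate on thin sets where the target is roughest. A single Gaussian kernel must then either miss the target on those sets or fit noise on the rest of the domain, and this costs a power of $n$. A fixed sum of Gaussian kernels avoids the loss without estimating the design.

Three questions remain open. The logarithmic factors in Theorems 1 and 2 do not match. The kernel (6) depends on $p$ and on the smoothness, and we have not studied its data-driven selection. Finally, we do not know the smallest number of Gaussian summands that attains the minimax rate.

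## References

[1] H. Hang, I. Steinwart, Optimal learning with anisotropic Gaussian SVMs, Appl. Comput. Harmon. Anal. 55 (2021) 337–367. Statements and numbering refer to the arXiv version of October 2018.

[2] I. Steinwart, A. Christmann, Support Vector Machines, Springer, 2008.

[3] M. Eberts, I. Steinwart, Optimal regression rates for SVMs using Gaussian kernels, Electron. J. Stat. 7 (2013) 1–42.

[4] T. Hamm, I. Steinwart, Adaptive learning rates for support vector machines working on data with low intrinsic dimension, Ann. Statist. 49 (2021) 3153–3180.

[5] A. Bhattacharya, D. Pati, D. Dunson, Anisotropic function estimation using multi-bandwidth Gaussian processes, Ann. Statist. 42 (2014) 352–381.

[6] T. Suzuki, A. Nitanda, Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space, NeurIPS, 2021.

[7] D. L. Donoho, I. M. Johnstone, Minimax estimation via wavelet shrinkage, Ann. Statist. 26 (1998) 879–921.

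[8] M. Giordano, K. Ray, J. Schmidt-Hieber, On the inability of Gaussian process regression to optimally learn compositional functions, NeurIPS, 2022.

[9] T. Karvonen, C. J. Oates, Why not to use the Gaussian kernel, arXiv:2608.26974, 2026.

[10] M. Sh. Birman, M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. 73 (1967) 331–355.

[11] G. Rozenblum, G. Tashchiyan, Eigenvalues of the Birman–Schwinger operator for singular measures: the noncritical case, arXiv:2107.04682, 2021.

[12] I. Steinwart, D. Hush, C. Scovel, Optimal rates for regularized least squares regression, COLT, 2009.

[13] Y.-L. Xu, D.-R. Chen, H.-X. Li, L. Liu, Least square regularized regression in sum space, IEEE Trans. Neural Netw. Learn. Syst. 24 (2013) 635–646.

[14] S. M. Nikol'skii, Approximation of Functions of Several Variables and Imbedding Theorems, Springer, 1975.

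[15] J. Mourtada, L. Rosasco, An elementary analysis of ridge regression with random design, C. R. Math. 360 (2022) 1055–1063.

[16] H. Faure, Discrépance de suites associées à un système de numération (en dimension $s$), Acta Arith. 41 (1982) 337–351.

[17] K. Jetter, J. Stöckler, J. D. Ward, Error estimates for scattered data interpolation on spheres, Math. Comp. 68 (1999) 733–747.

[18] K. Ball, Volumes of sections of cubes and related problems, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, 251–260.

[19] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[20] N. Aronszajn, Theory of reproducing kernels, Trans. Amer. Math. Soc. 68 (1950) 337–404.
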